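\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Exact Poisson Augmentation of Smooth Likelihoods\\ with Gamma-Type Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variable models for counts rely on gamma conjugacy and multinomial thinning, both of which require a Poisson likelihood. The standard underdispersed distributions have been regarded as incompatible with these tools. We show that any likelihood of a positive rate that is four times differentiable and has gamma-type tails, in a precise sense, is exactly a Poisson likelihood with a latent count and a latent exposure. One algorithm samples this pair exactly, given pointwise derivatives of the log-likelihood and a uniform bound on them. For the Conway--Maxwell--Poisson (in its rate parameterization), double Poisson, and gamma count distributions, at any fixed dispersion, the expected number of evaluations and the missing information are bounded uniformly in the observation and the rate. We also determine how efficient such an augmentation can be. Suppose a bounded likelihood differs from a Poisson kernel by a factor whose first four logarithmic derivatives are at most $M\ge1$ in magnitude. Then the least attainable complete-data information is the curvature of the best tangent Poisson minorant, simultaneously at all rates, up to $\sqrt M$ times a power of $\log(eM)$. The order $\sqrt M$ cannot be improved.
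\end{abstract}

\section{Introduction}

The pairing of a Poisson likelihood with a gamma-distributed rate goes back to \citet{greenwood}, and it still drives most Bayesian models for structured count data. It depends only on the form $\mu^ne^{-t\mu}$ that the likelihood takes as a function of the rate $\mu$. When $\mu$ is a sum of products of non-negative parameters, the count $n$ can be divided among the summands, after which every gamma-distributed parameter has a gamma complete conditional \citep{cemgil}.

This convenience forces the conditional variance to equal the mean. \citet{lederman} show that real counts are often much more regular than that once latent structure is accounted for. They also point to an obstacle. The established underdispersed families, such as the Conway--Maxwell--Poisson (CMP) \citep{conway}, double Poisson \citep{efron}, and gamma count \citep{winkelmann}, have no tractable conjugate structure on which to build complex models. Their response is a new family, order statistics of Poisson variables, whose definition supplies latent Poisson counts and hence access to the usual tools.

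This paper asks which likelihoods have such latent counts, and at what cost. We find that a likelihood need not be designed to have them. Smoothness and a tail condition are enough, and all three of the established families qualify.

The main construction is an exact sampler. It applies to any likelihood equal to $\mu^a(\mu+z)^ce^{-b\mu}$ times a factor whose logarithm is bounded, together with four derivatives in $\log\mu$, by a known constant $M$. The sampler returns a count $N$ and an exposure $T$, given which the likelihood is proportional to $\mu^Ne^{-T\mu}$. On average it makes fewer than $7M$ passes through a loop, with at most three function evaluations in each. It needs no generative mechanism for the data and no Metropolis correction.

A likelihood has many augmentations, and those with less complete-data information are preferred because they lead to faster algorithms \citep{meng}. Our second result identifies the minimum. Jensen's inequality bounds the information from below by the curvature of the best Poisson kernel that touches the likelihood from underneath. For bounded likelihoods whose departure from a Poisson kernel has four logarithmic derivatives bounded by $M$, we construct one augmentation that meets this bound at every rate, up to $\sqrt M$ times logarithmic factors. An example shows that an excess of order $\sqrt M$ can be unavoidable.

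Three analytical case studies follow. For the CMP in its rate parameterization, the double Poisson, and the gamma count, $M$ depends only on the dispersion parameter. Each can therefore replace the Poisson in a non-negative factorization while the parameter updates stay in closed form. In additive regression with a log-concave prior, the resulting two-block sampler has a spectral gap that tends to one as the smallest count grows, whatever the dimension.

\section{Preliminaries}

Fix an observation and write $L(\mu)$ for its likelihood as a function of $\mu>0$. Constant factors are immaterial. When $L$ is positive we put $\eta=\log\mu$ and $\ell(\eta)=\log L(e^\eta)$. A \emph{Poisson augmentation} of $L$ is a non-negative measure $W$ on $\mathbb N_0\times[0,\infty)$, not depending on $\mu$, such that
\begin{equation}\label{eq:aug}
L(\mu)=\int\mu^ne^{-t\mu}\,W(dn,dt)\qquad\text{for all }\mu>0.
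\end{equation}
The \emph{latent count} $N$ and \emph{latent exposure} $T$ have the complete conditional
\[
P_\mu(dn,dt)=\mu^ne^{-t\mu}\,W(dn,dt)/L(\mu).
\]
The \emph{complete-data information} about $\eta$ is $I(\mu)=\mu\,\E_\mu[T]$.

We use two elementary rules. First, augmentations of $L_1$ and $L_2$ convolve to an augmentation of $L_1L_2$. Its pair $(N,T)$ is the sum of two independent pairs, so the informations add. Second, for $f>0$ and $z\ge0$,
\begin{equation}\label{eq:power}
(\mu+z)^{-f}=\frac1{\Gamma(f)}\int_0^\infty e^{-t\mu}\,t^{f-1}e^{-tz}\,dt
\end{equation}
is an augmentation with $N=0$ and $T\sim\Gam(f,\mu+z)$. Gamma distributions are written with shape and rate, and shape zero means a point mass at zero. By \eqref{eq:power}, a non-integer exponent $n\ge0$ in \eqref{eq:aug} can be rounded up while adding less than one to $I$.

\section{Poisson Augmentations for General Likelihoods}

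Existence alone turns out to be a condition on the tails. It follows from the Bernoulli factory theorem of \citet{keane} by a change of variable.

\begin{proposition}\label{prop:exist}
\textup{(\textbf{Existence})} A bounded continuous likelihood $L\not\equiv0$ has a Poisson augmentation if and only if $L(\mu)\ge\varepsilon\mu^ne^{-t\mu}$ for some $\varepsilon>0$, $n\in\mathbb N_0$, $t\ge0$ and all $\mu>0$.
\end{proposition}

The condition does exclude some models. A rounded Gaussian \citep{canale} with mean $\mu$ and fixed variance decays too quickly. The underdispersed generalized Poisson \citep{consul} assigns a positive observation zero likelihood when its rate parameter is small.

Proposition~\ref{prop:exist} supplies neither a sampler for $P_\mu$ nor a bound on $I$. To see how small $I$ could be, let $\phi(u)=e^u-1-u$ and define the \emph{minorant curvature}
\begin{equation}\label{eq:kappa}
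\kappa(\mu)=\sup_{u\ne0}\frac{\ell(\eta)+u\ell'(\eta)-\ell(\eta+u)}{\phi(u)}.
\end{equation}
A Poisson kernel with real exponents that is tangent to $L$ at $\mu$ has logarithm $\ell(\eta)+u\ell'(\eta)-k\phi(u)$ at $\mu e^u$, where $k$ is its curvature. Thus $\kappa(\mu)$ is the least curvature at which the kernel stays below $L$ everywhere. The inequality underlying EM \citep{dempster} gives the following bound.

\begin{lemma}\label{lem:lower}
\textup{(\textbf{Lower bound on the information})} If $L$ is positive and differentiable, every Poisson augmentation satisfies $I(\mu)\ge\kappa(\mu)$ for all $\mu$.
\end{lemma}

\begin{remark}
\textup{(\textbf{Order statistics})} For the $r$th smallest of $D$ Poisson variables, the scheme of \citet{lederman} is an augmentation with $T=D$. That likelihood is at most a polynomial times $e^{-r\mu}$, so every augmentation has $T\ge r$ almost surely. Their scheme is therefore optimal for the maximum, and within a factor of two for the median.
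\end{remark}

\section{Data Augmentation for Regular Likelihoods}

We call $L$ \emph{regular} if
\begin{equation}\label{eq:regular}
L(\mu)\propto\mu^a(\mu+z)^ce^{-b\mu}\,e^{g(\log\mu)},\qquad \sup|g^{(j)}|\le M\quad(0\le j\le4),
\end{equation}
where $a,b\ge0$, $z,M>0$, $c\in\R$, and $g\in C^4(\R)$. This is what we mean by gamma-type tails: $L$ is comparable to a power at zero, and to a possibly different power times an exponential at infinity. No sign, convexity, or analyticity condition is placed on $g$.

The first three factors are handled by \eqref{eq:power} and the binomial theorem. For the last, we expand the \emph{logarithm} $g$ in Poisson kernels. This is a linear problem, and signed coefficients are acceptable. Let $\psi$ be the digamma function, put $v_m=\sum_{j\ge m}j^{-2}$, and define
\begin{equation}\label{eq:omega}
\omega_1=1+\frac{v_1}2,\qquad \omega_{m+1}=\frac2{3m^3}+\frac{v_m}{4m^2}\quad(m\ge1),\qquad\Omega=\sum_{n\ge1}\omega_n\approx3.097.
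\end{equation}

\begin{lemma}\label{lem:expand}
\textup{(\textbf{Expansion in gamma densities})} If $g$ is as in \eqref{eq:regular}, there are functions $w_n$ with $|w_n|\le M\omega_n$ such that, for all $\mu>0$,
\begin{equation}\label{eq:expand}
g(\log\mu)=\sum_{n\ge1}\int_0^\infty w_n\big(\psi(n)-\log t\big)\,\frac{\mu^nt^{n-1}e^{-t\mu}}{\Gamma(n)}\,dt.
\end{equation}
Each $w_n(x)$ has an unbiased estimator $\hat w_n(x)\in[-M\omega_n,M\omega_n]$ that uses at most three values of $g$ and its derivatives.
\end{lemma}

Each gamma density integrates to one whatever $\mu$ is. Replacing $w_n$ by $M\omega_n+w_n$ therefore makes every coefficient non-negative, and changes $g$ only by the constant $M\Omega$. The exponential of a non-negative mixture of Poisson kernels is again such a mixture. Its latent pair is the sum of the points of a Poisson process, which can be simulated by thinning.

\begin{theorem}\label{thm:sampler}
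\textup{(\textbf{Exact simulation of $(N,T)\sim P_\mu$})} Every regular likelihood has a Poisson augmentation whose complete conditional is sampled exactly, for every $\mu$, by the algorithm in Appendix~\ref{app:alg}. The algorithm takes $a,b,c,z,M$ as input. Its expected number of passes is $2\Omega M<7M$, and each pass uses at most three values of $g$ and its derivatives. Moreover,
\begin{equation}\label{eq:cost}
\E_\mu[N]\le a+|c|+2+10M,\qquad I(\mu)\le b\mu+|c|+2+10M.
\end{equation}
\end{theorem}

The bounds are finite because $\omega_n=O(n^{-3})$, so that $\sum_n n\omega_n<\infty$. This is where the four derivatives are used. The number of passes does not depend on $\mu$, $a$, or $b$.

\section{Optimal Augmentations for Smooth Likelihoods}

When $M$ and $c$ stay bounded, Theorem~\ref{thm:sampler} adds only a constant to the information. When they grow with the observation, the addition is of leading order, and one wants to know how much of it is necessary. The next theorem answers this. It allows $g$ itself to be unbounded, so it covers every bounded regular likelihood once $(\mu+z)^c$ is absorbed into $g$.

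\begin{theorem}\label{thm:optimal}
\textup{(\textbf{Least attainable information})} There are absolute constants $C,c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $L(\mu)=\mu^ae^{-b\mu}e^{g(\log\mu)}$ be bounded, where $g\in C^4(\R)$ and $\sup|g^{(j)}|\le M$ for $1\le j\le4$ and some $M\ge1$. Then $L$ has a Poisson augmentation with
\[
\kappa(\mu)\le I(\mu)\le\kappa(\mu)+C\sqrt M\,\{\log(eM)\}^{C}\qquad\text{for all }\mu>0.
\]
\item[(b)] Take $a=b=M$ and $g(\eta)=M(1-\cos\eta)$, which satisfy the assumptions of (a). For all large $M$, every Poisson augmentation of this likelihood has
\[
\sup_{\mu>0}\,\{I(\mu)-\kappa(\mu)\}\ge c_0\sqrt M.
\]
\end{enumerate}
\end{theorem}

The construction in (a) mixes slightly sharpened tangent minorants over their points of tangency. This reproduces $L$ up to a factor whose logarithm has second derivative of order $\sqrt M$, apart from logarithms. A variant of Lemma~\ref{lem:expand} then removes that factor exactly.

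\begin{remark}
\textup{(\textbf{The cost is global})} In example (b) the observed information $-\ell''$ vanishes at $\mu=1$, while $\kappa(1)=M$. The optimal cost is thus not determined by the local curvature of the likelihood. For any $L$ as in (a), the likelihood $L^K$ has minorant curvature $K\kappa$, so it has augmentations with $I/K\to\kappa$ uniformly in $\mu$ as $K\to\infty$.
\end{remark}

\section{Case Studies}

Each family below has a dispersion parameter $\nu>0$ and reduces to the Poisson at $\nu=1$. For large $\mu$ its mean is about $\mu$ and its index of dispersion is about $1/\nu$. We write $C_\nu$ for a finite constant depending only on $\nu$.

\subsection{Case Study I: Conway--Maxwell--Poisson and Double Poisson}

Let $q(y)=y^ye^{-y}/y!$ and $H(v)=v\log v-v+1$, with $q(0)=H(0)=1$. Consider
\begin{equation}\label{eq:cmp}
P(Y=y)=\frac{q(y)^\gamma\,e^{-\nu\mu H(y/\mu)}}{S(\mu)},\qquad y\in\mathbb N_0,
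\end{equation}
where $S(\mu)$ is the normalizing sum. The choice $\gamma=\nu$ gives the CMP in the rate parameterization $P(Y=y)\propto(\mu^y/y!)^\nu$ of \citet{guikema}. The choice $\gamma=1$ gives the exactly normalized double Poisson.

\begin{proposition}\label{prop:cmp}
\textup{(\textbf{Regularity of the CMP and double Poisson})} For every $\nu>0$ and $y\in\mathbb N_0$, both likelihoods are regular with
\[
a=\nu y,\qquad b=\nu,\qquad c=(\gamma-1)/2,\qquad z=1,\qquad M\le C_\nu.
\]
The CMP parameterized by its exact mean \citep{huang} is also regular, with $a=y$, $b=\nu$, $c=(\nu-1)(y+\frac12)$, $z=1$, and $M\le C_\nu(1+y)$.
\end{proposition}

\subsection{Case Study II: Gamma Counts}

A gamma count is the number of events in $[0,1]$ of a renewal process with $\Gam(\nu,\nu\mu)$ waiting times. Its likelihood is a difference of incomplete gamma functions.

\begin{proposition}\label{prop:gc}
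\textup{(\textbf{Regularity of the gamma count})} For every $\nu>0$ and $y\in\mathbb N_0$, the gamma count likelihood is regular with $a=\nu y$, $b=\nu$, $c=\nu-1$, $z=y+1/\nu$, and $M\le C_\nu$.
\end{proposition}

For the gamma count and both families in \eqref{eq:cmp}, Theorem~\ref{thm:sampler} thus uses at most $C_\nu$ evaluations on average. The missing information $I(\mu)+\ell''(\eta)$ is also at most $C_\nu$. Both bounds hold for all $y$ and $\mu$.

\subsection{Case Study III: Models with Additive Rates}

Let $Y_{ij}$ have any regular likelihood with rate $\mu_{ij}=\sum_k\theta_{ik}\beta_{kj}$, and give the factors independent $\Gam(a_0,b_0)$ priors. An exact Gibbs sweep draws each $(N_{ij},T_{ij})$ by Theorem~\ref{thm:sampler} and continues with
\begin{align*}
(N_{ijk})_k&\sim\operatorname{Mult}\big(N_{ij},(\theta_{ik}\beta_{kj}/\mu_{ij})_k\big),\\
\theta_{ik}&\sim\Gam\Big(a_0+\sum_jN_{ijk},\ b_0+\sum_jT_{ij}\beta_{kj}\Big),
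\end{align*}
and symmetrically for $\beta_{kj}$. These are the updates of Poisson factorization with known exposures. If $\nu$ has a prior on a finite grid, it can be updated with the latent variables integrated out, just before they are redrawn. \citet{lederman} treat their order $D$ in this way.

When the rates are linear in the parameters, we can bound the autocorrelation that the augmentation introduces.

\begin{corollary}\label{cor:gap}
\textup{(\textbf{Vanishing cost for large counts})} Fix $\nu$. Let the $Y_i$ be conditionally independent, with distribution \eqref{eq:cmp} or the gamma count distribution, and rates $\mu_i=x_i^\top\theta$. Let $\theta$ have a log-concave prior density supported where all $\mu_i>0$. Consider the sampler that alternates Theorem~\ref{thm:sampler} with an exact draw of $\theta$ from the resulting Poisson posterior. If $y_{\min}=\min_iY_i>C_\nu$, its spectral gap is at least $1-C_\nu/y_{\min}$, for every design, sample size, and dimension.
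\end{corollary}

The corollary concerns the augmentation alone. Replacing the exact draw of $\theta$ by a thinning sweep adds the autocorrelation of that sweep.

\section{Discussion}

The tools built for Poisson models apply exactly to every regular likelihood. Within that class, an analyst can choose the count distribution for its fit and keep the same parameter updates.

The closest work is that of \citet{lederman}, from which we take both the question and the modular view of inference. Other general augmentations need special structure. \citet{galy} extend the approach of \citet{polson} to likelihoods built from completely monotone functions, with Gaussian priors. \citet{rao} impute the rejected proposals of a rejection sampler. For integer $\nu$, the CMP is the common value of $\nu$ Poisson variables conditioned to tie, so their idea yields a Poisson augmentation. Its information is $\nu\mu/S(\mu)$, which has order $\mu^{(\nu+1)/2}$ for large $\mu$, against $\nu\mu+O(1)$ here.

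For the CMP with general $\nu$, the conjugate prior has no closed form \citep{kadane}, and exact inference has used exchange and pseudo-marginal moves \citep{chanialidis,benson}. \citet{laplante} recover conjugacy by replacing the likelihood with a loss, which changes the posterior. \citet{kabluchko} prove that $\sum_y\lambda^y/(y!)^\nu$ has only negative zeros for $\nu\ge2$. Its reciprocal is then a Laplace transform, which gives an augmentation in $\lambda=\mu^\nu$. That augmentation supports additive structure in $\lambda$, whereas the models above are additive on the scale of the mean.

Several ingredients of our proofs are borrowed. Telescoping a sequence of smoothing operators, with smoothness controlling the tail, comes from Bernoulli factories \citep{nacu,holtz}. Our operators are recentered versions of those in the Post--Widder inversion formula. Exponentiating through a Poisson number of terms is the device behind the Poisson estimator \citep{beskos} and Poisson minibatching \citep{zhang}. The curvature \eqref{eq:kappa} is the Poisson analogue of the sharp quadratic majorizer of \citet{deleeuw}, and \citet{durante} identify the tangent quadratic bound for the logistic likelihood with the P\'olya--gamma augmentation. To our knowledge, Theorems~\ref{thm:sampler} and~\ref{thm:optimal} are new.

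Some limitations remain. The sampler needs a valid numerical bound $M$, and our case studies prove that one exists without computing it. It also needs values of $g$ and its derivatives, which for \eqref{eq:cmp} means summing series. Zero observations can have $N>0$, so they cannot be skipped as they are in sparse Poisson models. We have run no numerical experiments. The augmentation in Theorem~\ref{thm:optimal} involves an integral and is not offered as a practical algorithm, and we do not know whether its logarithmic factors are needed.

\appendix

\section{Proofs for Sections 3 and 4}

\textit{Proof of Proposition~\ref{prop:exist}.} A non-zero $W$ gives some set $\{n\}\times[0,t]$ a mass $\varepsilon>0$, and then $L(\mu)\ge\varepsilon\mu^ne^{-t\mu}$.

For the converse we use the following theorem of \citet{keane}. If $f:(0,1)\to(0,1)$ is continuous and $\min(f,1-f)\ge\min(p,1-p)^j$ for some $j$, then an $f(p)$-coin can be simulated from almost surely finitely many tosses of a $p$-coin, without knowing $p$. Summing over the toss sequences that output heads gives $f(p)=\sum_{i,m}c_{im}p^i(1-p)^m$ with $c_{im}\ge0$.

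Scale $L$ to be at most $1/2$ and put $f(p)=L(-\log p)$. Since $-\log p\ge1-p$, we have $f(p)\ge\varepsilon(1-p)^np^t$, so the theorem applies. Both $p=e^{-\mu}$ and $1-p=\int_0^1\mu e^{-s\mu}ds$ have the form \eqref{eq:aug}, and that form is preserved by products and non-negative sums.\done

\noindent\textit{Proof of Lemma~\ref{lem:lower}.} We may assume $I=I(\mu)<\infty$. By \eqref{eq:aug},
\begin{equation}\label{eq:ratio}
e^{\ell(\eta+u)-\ell(\eta)}=\E_\mu\exp\{(N-\mu T)u-\mu T\phi(u)\}.
\end{equation}
Jensen's inequality at $u=1$ shows that $\E_\mu N<\infty$. It then gives $\ell(\eta+u)-\ell(\eta)\ge(\E_\mu N-I)u-I\phi(u)$ for every $u$. Letting $u\to0$ from both sides yields
\begin{equation}\label{eq:score}
\E_\mu N-I=\ell'(\eta),
\end{equation}
and the claim follows from \eqref{eq:kappa}.\done

\noindent\textit{Proof of Lemma~\ref{lem:expand}.} Let $G_n\sim\Gam(n,1)$ and $X_n=\psi(n)-\log G_n$, which has mean zero and variance $v_n$. Let $E$ be an independent standard exponential variable. The beta--gamma identity $G_m\overset d=G_{m+1}e^{-E/m}$ and the relation $\psi(m+1)=\psi(m)+1/m$ give
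\[
X_m\overset d=X_{m+1}+h(E-1),\qquad h=1/m.
\]
Define $f_n=g-v_ng''/2$ and
\begin{equation}\label{eq:w}
w_1=f_1,\qquad w_{m+1}(x)=f_{m+1}(x)-\E f_m\big(x+h(E-1)\big).
\end{equation}
The sum $\sum_{n\le j}\E w_n(\eta+X_n)$ telescopes to $\E f_j(\eta+X_j)$, which tends to $g(\eta)$ because $v_j\to0$. Also $\eta+X_n=\psi(n)-\log t$ with $t=G_n/\mu\sim\Gam(n,\mu)$. This proves \eqref{eq:expand}.

It remains to construct the estimators. Take $\hat w_1=f_1$, which is bounded by $M\omega_1$. For $m\ge1$ put $Z=x+hE$. Since $v_m-v_{m+1}=h^2$,
\begin{equation}\label{eq:split}
w_{m+1}(x)=-\Big[\E g(Z-h)-g(x)-\frac{h^2}2g''(x)\Big]+\frac{v_m}2\Big[\E g''(Z-h)-g''(x)\Big].
\end{equation}
Integration by parts gives $f(x)=\E(f-hf')(Z)$ whenever $f$ and $f'$ are bounded and continuous. In particular,
\[
g(x)+\frac{h^2}2g''(x)=\E\Big(g-hg'+\frac{h^2}2g''-\frac{h^3}2g'''\Big)(Z),\qquad g''(x)=\E(g''-hg''')(Z).
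\]
With independent $B_j\sim\operatorname{Beta}(1,j)$, Taylor's formula about $Z$ reads
\begin{align*}
\E g(Z-h)&=\E\Big(g-hg'+\frac{h^2}2g''\Big)(Z)-\frac{h^3}6\E g'''(Z-hB_3),\\
\E g''(Z-h)&=\E(g''-hg''')(Z)+\frac{h^2}2\E g^{(4)}(Z-hB_2).
\end{align*}
Substituting into \eqref{eq:split} shows that $w_{m+1}(x)$ is the mean of
\begin{equation}\label{eq:what}
\hat w_{m+1}(x)=\frac{h^3}6\big\{g'''(Z-hB_3)-3g'''(Z)\big\}+\frac{v_mh^2}4\,g^{(4)}(Z-hB_2).
\end{equation}
This is bounded by $M\omega_{m+1}$.\done

\noindent\textit{Proof of Theorem~\ref{thm:sampler}.} Define a non-negative measure, not depending on $\mu$, by
\[
\Pi(\{n\},dt)=\big\{M\omega_n+w_n(\psi(n)-\log t)\big\}\frac{t^{n-1}}{\Gamma(n)}\,dt,\qquad n\ge1.
\]
By Lemma~\ref{lem:expand}, the tilted measure $\Pi_\mu=\mu^ne^{-t\mu}\Pi$ has total mass $M\Omega+g(\eta)$. Tilting commutes with convolution. Hence $W=e^{-M\Omega}\sum_{j\ge0}\Pi^{*j}/j!$ satisfies $\int\mu^ne^{-t\mu}dW=e^{g(\eta)}$, and its complete conditional is
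\[
e^{-M\Omega-g(\eta)}\sum_{j\ge0}\Pi_\mu^{*j}/j!.
\]
This is the law of the sum of the points of a Poisson process with intensity $\Pi_\mu$.

The pairs $(n,t)$ proposed in step 3 of the algorithm form a Poisson process whose intensity is $2M\omega_n$ times the $\Gam(n,\mu)$ density. Each is kept independently with probability $\frac12+w_n/(2M\omega_n)$, after averaging over the randomness in $\hat w_n$. The kept points therefore have intensity $\Pi_\mu$.

For the remaining factors let $m=\max(\lceil c\rceil,0)$ and write
\[
\mu^a(\mu+z)^ce^{-b\mu}=\mu^{\lceil a\rceil}e^{-b\mu}\cdot\mu^{-(\lceil a\rceil-a)}\cdot(\mu+z)^m\cdot(\mu+z)^{-(m-c)}.
\]
The binomial theorem and \eqref{eq:power} give an augmentation whose complete conditional is step 1. The product rule completes the proof of exactness.

Step 1 contributes at most $a+|c|+2$ to $\E_\mu N$ and at most $b\mu+|c|+2$ to $I$. A $\Gam(n,\mu)$ variable has mean $n/\mu$, so step 3 contributes at most $2M\sum_nn\omega_n$ to each. Finally, $\sum_mv_m/m^2=\{\zeta(2)^2+\zeta(4)\}/2=7\pi^4/360$, and Euler's identity gives $\sum_mv_m/m=2\zeta(3)$. Therefore
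\[
\Omega=1+\frac{\pi^2}{12}+\frac{2\zeta(3)}3+\frac{7\pi^4}{1440}<3.1,\qquad\sum_nn\omega_n=\Omega+\frac{\pi^2}9+\frac{\zeta(3)}2<5,
\]
which proves \eqref{eq:cost}.\done

\section{Full Sampling Algorithm}\label{app:alg}

\textbf{Input:} the current rate $\mu$, and $a,b,c,z,M,g$ from \eqref{eq:regular}. All draws use fresh randomness.
\begin{enumerate}
\item With $m=\max(\lceil c\rceil,0)$, initialize
\begin{align*}
N&\leftarrow\lceil a\rceil+\operatorname{Binomial}\big(m,\ \mu/(\mu+z)\big),\\
T&\leftarrow b+\Gam(\lceil a\rceil-a,\ \mu)+\Gam(m-c,\ \mu+z).
\end{align*}
\item Draw $K\sim\operatorname{Pois}(2\Omega M)$.
\item Repeat $K$ times:
\begin{enumerate}
\item Draw $n\ge1$ with probability $\omega_n/\Omega$, using \eqref{eq:omega}.
\item Draw $t\sim\Gam(n,\mu)$ and set $x=\psi(n)-\log t$.
\item If $n=1$, set $\hat w=g(x)-\pi^2g''(x)/12$. Otherwise set $h=1/(n-1)$, draw $E\sim\operatorname{Exp}(1)$, $B_2\sim\operatorname{Beta}(1,2)$, and $B_3\sim\operatorname{Beta}(1,3)$, and compute $\hat w=\hat w_n(x)$ from \eqref{eq:what} with $Z=x+hE$.
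\item With probability $\frac12+\hat w/(2M\omega_n)$, set $(N,T)\leftarrow(N+n,\,T+t)$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $(N,T)$.

\section{Proofs for Section 5}

Here $C$ denotes an absolute constant that may change from line to line. We use the elementary bound $\min(u^2,|u|)\le e\,\phi(u)$ repeatedly.

\subsection{Auxiliary Lemmas}

The first lemma shows that the cost of a bounded correction is governed by its second derivative. Higher derivatives enter only through a logarithm.

\begin{lemma}\label{lem:cheap}
Let $g\in C^4(\R)$ have $M_j=\sup|g^{(j)}|<\infty$ for $0\le j\le4$. Then $e^{g(\log\mu)}$ has a Poisson augmentation with
\[
I(\mu)\le C\{M_0+(1+M_2)\log(e+M_3+M_4)\}\qquad\text{for all }\mu.
\]
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:cheap}.} Let $n_0=\lceil1+M_3+M_4\rceil$, and use $f_n=g-v_{\max(n,n_0)}g''/2$ in \eqref{eq:w}. The telescoping argument still gives \eqref{eq:expand}. Note that $v_m\le2/m$, so $|w_1|\le M_0+M_2$.

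For $m<n_0$ we have $f_{m+1}=f_m$, and Taylor's formula gives
\[
|w_{m+1}|\le\frac{\sup|f_m''|}{2m^2}\le\frac{M_2+1}{2m^2}.
\]
For $m\ge n_0$, formula \eqref{eq:what} is unchanged and gives $|w_{m+1}|\le(M_3+M_4)/m^3$. Construct $W$ as in the proof of Theorem~\ref{thm:sampler}, with $\sup|w_n|$ in place of $M\omega_n$. Then $I\le2\sum_nn\sup|w_n|$, and summing the three bounds proves the claim.\done

Now let $L$ be as in Theorem~\ref{thm:optimal}(a). Define
\[
R(x,u)=\frac{g(x)+ug'(x)-g(x+u)}{\phi(u)},\qquad\kappa_0(x)=\sup_uR(x,u),
\]
with $R(x,0)=-g''(x)$ by continuity. Then $\kappa(e^x)=be^x+\kappa_0(x)$. We have
\begin{equation}\label{eq:R}
|R|+|\partial_xR|+|\partial_u^2R|\le CM.
\end{equation}
For $|u|\le1$, this holds because the numerator is $-u^2\int_0^1(1-s)g''(x+su)\,ds$ and $\phi(u)/u^2$ is smooth and positive. For $|u|\ge1$, it follows from the quotient rule and $|u|+|\phi'|+\phi''\le C\phi$. In particular, $\kappa_0$ is $CM$-Lipschitz. Put
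\[
k(x)=\kappa_0(x)+\sqrt M,\qquad F(x,u)=k(x)-R(x,u),\qquad A(x)=F(x,0)=k(x)+g''(x),
\]
and $\alpha=\sqrt A$. Thus $\sqrt M\le F\le CM$, and $\alpha\ge M^{1/4}$.

The next lemma says that the minorants vary slowly wherever their curvature is close to that of the likelihood.

\begin{lemma}\label{lem:slow}
For all $x$ and $u$,
\begin{equation}\label{eq:sqrtF}
\big|\sqrt{F(x,u)}-\alpha(x)\big|\le C\sqrt M\min(|u|,1).
\end{equation}
For almost every $x$,
\begin{equation}\label{eq:slow}
|k+g'''|+|k'-k|+|A'|\le C\sqrt M\,\alpha.
\end{equation}
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:slow}.} By \eqref{eq:R}, $0\le F(x,u+s)\le F+s\,\partial_uF+CMs^2$ for all $s$. Hence $(\partial_uF)^2\le CMF$. Together with $F\le CM$, this proves \eqref{eq:sqrtF}. Expanding $R$ at $u=0$ gives $\partial_uF(x,0)=(g'''-g'')(x)/3$, so $|g'''-g''|\le C\sqrt M\alpha$. Since $k+g'''=A+(g'''-g'')$ and $A\le C\sqrt M\alpha$, the first term of \eqref{eq:slow} is bounded as claimed.

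For the second, write $e^{-x}\kappa_0(x)=\sup_\eta\tau_\eta(x)$, where $\tau_\eta(x)=e^{-x}R(x,\eta-x)$. With $u=\eta-x\neq0$, direct differentiation gives
\[
\tau_\eta'(x)=e^{-x}\frac{u}{\phi(u)}\{F(x,0)-F(x,u)\}.
\]
By \eqref{eq:sqrtF},
\[
|\tau_\eta'(x)|\le Ce^{-x}\sqrt M\big\{\alpha(x)+\sqrt{F(x,u)}\big\}.
\]
In particular the $\tau_\eta$ are locally Lipschitz, uniformly in $\eta$. Near any $x_0$, the supremum can therefore be restricted to those $\eta$ with $F(x_0,\eta-x_0)\le2\sqrt M$. On a small enough neighborhood, all such $\eta$ satisfy $F(x,\eta-x)\le3\sqrt M\le3\alpha(x)^2$. As $\alpha$ is continuous, it follows that $|\kappa_0'-\kappa_0|\le C\sqrt M\alpha$ almost everywhere. The same bound holds for $k'-k=\kappa_0'-\kappa_0-\sqrt M$. Finally, $A'=(k'-k)+(k+g''')$.\done

\subsection{Proof of Theorem 5.1(a)}

The lower bound is Lemma~\ref{lem:lower}. For the upper bound, write $u=\eta-x$ and $\Lambda=\log(eM)$, and define
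\begin{align*}
d(x,\eta)&=F(x,u)\phi(u)=g(\eta)-g(x)-ug'(x)+k(x)\phi(u),\\
\rho(\eta)&=\int_\R e^{-d(x,\eta)}\,dx.
\end{align*}
We will augment $L\rho$ and $1/\rho$ separately.

\medskip\noindent\textit{Step 1: localization.} Since $\sqrt M\phi\le d\le CM\phi$, we have $1/(C\sqrt M)\le\rho\le C$. Let $\langle\cdot\rangle$ denote the average over $x$ under the density $e^{-d}/\rho$. Then $\langle e^{d/2}\rangle\le C\sqrt M$, and so
\begin{equation}\label{eq:moments}
\langle(1+d)^p\rangle\le C_p\Lambda^p\qquad\text{for every fixed }p.
\end{equation}
Write $X\preceq Y$ if $|X|\le C(1+d)^CY$, and abbreviate $\alpha=\alpha(x)$. Since $F\ge\sqrt M$, we have $M\phi\le Fd$. Thus \eqref{eq:sqrtF} gives $\alpha\le\sqrt F+C\sqrt{M\phi}\le C(1+\sqrt d)\sqrt F$. Using $\phi=d/F$, $|u|\le C(\sqrt\phi+\phi)$, and $\phi'=\phi+u$, we obtain
\begin{equation}\label{eq:local}
\phi(u)\preceq\alpha^{-2},\qquad u\preceq\alpha^{-1},\qquad\phi'(u)=e^u-1\preceq\alpha^{-1}.
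\end{equation}

\medskip\noindent\textit{Step 2: the mixture of minorants.} For fixed $x$, the function $L(\mu)e^{-d(x,\eta)}$ is a constant multiple of
\[
\mu^{a+g'(x)+k(x)}\exp\{-(b+k(x)e^{-x})\mu\}.
\]
It lies below the bounded function $L$, so both its power and its exposure are non-negative. Integrating over $x$ and rounding the power up gives an augmentation of $L\rho$ with information at most $b\mu+\langle k(x)e^u\rangle+1$.

By \eqref{eq:slow}, the function $\alpha$ is $C\sqrt M$-Lipschitz. For $v$ between $x$ and $\eta$, \eqref{eq:local} gives $\alpha(v)\preceq\alpha+\sqrt M/\alpha\le2\alpha$ and $e^{\eta-v}\preceq1$. Hence
\[
k(x)e^u-k(\eta)=-\int_x^\eta e^{\eta-v}(k'-k)(v)\,dv\ \preceq\ \alpha^{-1}\cdot\sqrt M\alpha=\sqrt M.
\]
By \eqref{eq:moments}, the information is at most $\kappa(\mu)+C\sqrt M\Lambda^C$.

\medskip\noindent\textit{Step 3: derivatives of $\rho$.} For fixed $x$ let
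\[
r(u)=g'(x+u)-g'(x)-ug''(x)-g'''(x)\phi(u).
\]
Then $r(0)=r'(0)=0$, and $|r''(s)|\le M(|u|+|e^u-1|)$ for $s$ between $0$ and $u$. By \eqref{eq:local} and $\alpha^2\ge\sqrt M$,
\[
r'(u)\preceq M\alpha^{-2}\le\sqrt M,\qquad r(u)\preceq M\alpha^{-3}\le\sqrt M/\alpha.
\]
With all coefficients evaluated at $x$, differentiation gives
\[
\partial_\eta d=Au+(k+g''')\phi+r,\qquad\partial_xd=-Au+(k'-k)\phi.
\]
The terms $\pm Au$ cancel in the sum $\delta=\partial_\eta d+\partial_xd=A'\phi+r$. By \eqref{eq:slow} and \eqref{eq:local},
\[
\partial_\eta d\preceq\alpha,\qquad\delta\preceq\sqrt M/\alpha\le M^{1/4},\qquad\partial_\eta\delta=A'\phi'+r'\preceq\sqrt M.
\]
We also have the cruder bounds $\partial_\eta^jd\preceq M$ for $1\le j\le4$. Since $d\ge\phi$, these estimates justify differentiating under the integral. The function $x\mapsto e^{-d}$ is locally Lipschitz and vanishes at $\pm\infty$, so $\int\partial_xe^{-d}\,dx=0$. Therefore $\rho'=-\int\delta e^{-d}\,dx$, and
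\[
\rho'/\rho=-\langle\delta\rangle,\qquad\rho''/\rho=\langle\delta\,\partial_\eta d-\partial_\eta\delta\rangle.
\]
Applying \eqref{eq:moments} gives
\[
|\log\rho|\le C\Lambda,\qquad|(\log\rho)''|\le C\sqrt M\Lambda^C,\qquad|(\log\rho)^{(j)}|\le CM^4\Lambda^C\quad(1\le j\le4).
\]
Lemma~\ref{lem:cheap}, applied to $-\log\rho$, now augments $1/\rho$ with information at most $C\sqrt M\Lambda^C$. Combining this with Step 2 by the product rule finishes the proof.\done

\subsection{Proof of Theorem 5.1(b)}

Suppose the claim fails. Then along some sequence $M\to\infty$ there are augmentations with $\varepsilon=\sup_\mu(I-\kappa)=o(\sqrt M)$.

Since $L(\mu)\le e^{2M}\mu^Me^{-M\mu}$, letting $\mu\to0$ and $\mu\to\infty$ in \eqref{eq:aug} shows that $N\ge M$ and $T\ge M$ almost surely. Here $\ell'(0)=0$ and $\kappa_0(0)=0$, so $\kappa(1)=M$. By \eqref{eq:score},
\begin{equation}\label{eq:tight}
\E_1|N-M|=\E_1|T-M|\le\varepsilon.
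\end{equation}
Define $V_u=\exp\{(N-T)u-(T-M)\phi(u)\}$. By \eqref{eq:ratio}, $\E_1V_u=e^{M(1-\cos u)}$, and $P_{e^u}$ has density $V_u/\E_1V_u$ with respect to $P_1$.

Fix $u=M^{-1/2}$ and let $\mathcal G=\{T\le2M\}$. Because $\kappa_0$ is $CM$-Lipschitz, $\E_{e^u}[T-M]\le C\sqrt M+\varepsilon$. Markov's inequality gives $P_{e^u}(\mathcal G)\to1$, and hence
\[
\E_1[V_u\mathbf 1_{\mathcal G}]=e^{M(1-\cos u)}P_{e^u}(\mathcal G)\longrightarrow e^{1/2}.
\]
On the other hand, \eqref{eq:tight} implies that $V_u\mathbf 1_{\mathcal G}\to1$ in $P_1$-probability. These variables have bounded second moments, since $V_u^2\mathbf 1_{\mathcal G}\le e^{M\phi(2u)}V_{2u}$. Their means therefore tend to $1$, a contradiction.\done

\section{Proofs for Section 6}

Constants in this appendix may depend on $\nu$ and on the order of a derivative. We write $\vartheta=\mu\,\partial_\mu$ for differentiation in $\eta$.

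\medskip\noindent\textit{Proof of Proposition~\ref{prop:cmp}.} The likelihood \eqref{eq:cmp} is proportional to $\mu^{\nu y}e^{-\nu\mu}/S(\mu)$. Take $g=-\log S+\frac{1-\gamma}2\log(1+\mu)$, which does not depend on $y$. This function and all its derivatives are bounded provided that
\begin{equation}\label{eq:S}
S\ge C^{-1}(1+\mu)^{(1-\gamma)/2},\qquad|\vartheta^jS|\le C_j(1+\mu)^{(1-\gamma)/2}\quad(j\ge0).
\end{equation}
On bounded ranges of $\mu$ this is immediate, because $e^{\nu\mu}S$ is an entire series in $\mu^\nu$ with positive coefficients and constant term one.

For large $\mu$, choose a smooth $\chi$ with values in $[0,1]$, supported in $[1/2,2]$ and equal to one on $[3/4,3/2]$. Extend $q$ to real arguments through the gamma function and set
\[
G(\mu,y)=\chi(y/\mu)\,q(y)^\gamma e^{-\nu\mu H(y/\mu)}.
\]
Outside $[3/4,3/2]$ we have $H(v)\ge(1+v)/C$. Hence $S-\sum_yG$ and its $\vartheta$-derivatives are exponentially small in $\mu$.

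By Stirling's formula, $q(y)^\gamma$ is comparable to $y^{-\gamma/2}$ for $y\ge1/2$, and $|(y\partial_y)^jq^\gamma|\le C_jy^{-\gamma/2}$ there. The exponent $\mu H(y/\mu)$ has $\vartheta$-derivative $\mu-y$ and $y$-derivative $\log(y/\mu)$, and it is at least $(y-\mu)^2/(C\mu)$ on the support of $G$. The resulting Gaussian factor absorbs powers of $(y-\mu)/\sqrt\mu$, so
\[
|\partial_y^m\vartheta^jG|\le C_{jm}\,\mu^{(j-m)/2}.
\]
By the Euler--Maclaurin formula, $\sum_y\vartheta^jG$ differs from $\int\vartheta^jG\,dy$ by $O(\mu^{1+(j-m)/2})$ for every $m$, which is negligible. It remains to treat
\[
\int G\,dy=\int\chi(v)\,\mu\,q(\mu v)^\gamma e^{-\nu\mu H(v)}\,dv.
\]
On the support of $\chi$, $H(v)$ is comparable to $(v-1)^2$. The integral is therefore at least $\mu^{(1-\gamma)/2}/C$, and its $j$th $\vartheta$-derivative is bounded in magnitude by
\[
C_j\,\mu^{1-\gamma/2}\int\chi(v)\{1+\mu H(v)\}^je^{-\nu\mu H(v)}\,dv\le C_j\,\mu^{(1-\gamma)/2}.
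\]
This proves \eqref{eq:S}.

For the last assertion, let $\xi$ denote the rate of the CMP and $\mu$ its mean. Differentiating the normalizing sum gives $\mu=\xi+\nu^{-1}\,d\log S(\xi)/d\log\xi$. By \eqref{eq:S}, $\mu-\xi$ is bounded with all its derivatives in $\log\xi$. Near zero, $\mu/\xi^\nu$ is analytic in $\xi^\nu$ with value one. Also $d\mu/d\log\xi=\nu\Var(Y)>0$.

The map $\log\xi\mapsto\log\mu$ thus has bounded derivatives of every positive order. Its first derivative is positive, with limits $\nu$ and $1$ at the two ends, so its inverse has bounded derivatives as well. It follows that
\[
\nu\log\xi-\log\mu-(\nu-1)\log(1+\mu),\qquad\xi-\mu,\qquad\log S(\xi)+\tfrac{\nu-1}2\log(1+\mu)
\]
are bounded with all their derivatives in $\log\mu$. Substituting them into the log-likelihood $\nu y\log\xi-\nu\xi-\log S(\xi)$ gives the stated parameters.\done

\noindent\textit{Proof of Proposition~\ref{prop:gc}.} Let $a=\nu y$, and let $E$ be standard exponential. A $\Gam(\nu,1)$ variable exceeds $s$ with probability $e^{-s}\E[(s+E)^{\nu-1}]/\Gamma(\nu)$. Conditioning on the time of the $y$th event gives
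\[
L(\mu)=\frac{(\nu\mu)^ae^{-\nu\mu}}{\Gamma(a+1)\Gamma(\nu)}\,\E\big[(\nu\mu B+E)^{\nu-1}\big],
\]
where $B\sim\operatorname{Beta}(1,a)$ is independent of $E$, and $B=1$ if $y=0$. Put $\tilde B=(1+a)B$ and $z=(1+a)/\nu$. Then $L$ has the form \eqref{eq:regular} with
\[
e^{g}=\frac{\E[(\nu\mu B+E)^{\nu-1}]}{(1+\mu/z)^{\nu-1}}=\E\bigg[\Big(\frac{\mu\tilde B+zE}{\mu+z}\Big)^{\nu-1}\bigg].
\]
Every function $f(\mu)=(s_1\mu+s_2)^{\nu-1}$ with $s_1,s_2>0$ satisfies $|\vartheta^jf|\le C_jf$, and so does any mixture of such functions. The first expression therefore bounds the derivatives of $g$ uniformly in $y$.

The second expression lies between $\E\min(\tilde B^{\nu-1},E^{\nu-1})$ and $\E\tilde B^{\nu-1}+\Gamma(\nu)$. The upper bound is uniform in $y$, because $\E\tilde B^{\nu-1}=(1+a)^{\nu-1}\Gamma(\nu)\Gamma(1+a)/\Gamma(\nu+a)$. The lower bound is positive for each $y$. Since $\tilde B$ converges in law to a standard exponential as $y\to\infty$, Fatou's lemma shows that it stays away from zero.\done

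\noindent\textit{Proof of Corollary~\ref{cor:gap}.} The argument combines the Cram\'er--Rao inequality with two standard results. First, the spectral gap of a two-block Gibbs sampler is $1-\sup_f\Var(\E[f\mid\theta])/\Var(f)$, where $f$ ranges over bounded non-constant functions of the latent block \citep{liu}. Second, for a density proportional to $e^{-U}$ on an open convex set, with $U\in C^2$ and $\nabla^2U$ positive definite, every bounded locally Lipschitz $\Phi$ satisfies $\Var(\Phi)\le\E[\nabla\Phi^\top(\nabla^2U)^{-1}\nabla\Phi]$ \citep{brascamp}.

Consider one observation $y$, and let $J=-\partial_\mu^2\log L$ and $s=N/\mu-T$. By \eqref{eq:regular},
\[
\mu^2J=\ell'-\ell''=\nu y+c\Big(\frac\mu{\mu+z}\Big)^2+g'-g''\ge\nu y-|c|-2M.
\]
The kernel $p=\mu^Ne^{-T\mu}$ satisfies $s^2p=\partial_\mu^2p+Np/\mu^2$. Integrate this against a non-negative test function of $\mu$, and then against $W$. Together with \eqref{eq:score}, this gives the identity of \citet{louis}, $\Var_\mu(s)=\E_\mu N/\mu^2-J$, for almost every $\mu$. Put $K=2+2|c|+12M$, which depends only on $\nu$, and assume $\nu y_{\min}>K$. By \eqref{eq:cost}, every observation satisfies
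\[
\Var(s_i\mid\theta)\le\lambda J_i\quad\text{for almost every }\theta,\qquad\text{where }\lambda=\frac K{\nu y_{\min}-K}.
\]

Let $\Phi(\theta)=\E[f\mid\theta]$ for a bounded $f$. Since $\E[\,|s_i|\mid\theta]$ is locally bounded, Fubini's theorem shows that $\Phi$ is locally Lipschitz, with $\nabla\Phi=\sum_i\sigma_ix_i$ almost everywhere, where $\sigma_i=\Cov(f,s_i\mid\theta)$. The $s_i$ are independent given $\theta$, so Bessel's inequality gives
\[
\sum_i\sigma_i^2/J_i\le\lambda\Var(f\mid\theta).
\]
Suppose first that the negative log-prior is smooth with positive definite Hessian. The negative log-posterior then has Hessian at least $\sum_iJ_ix_ix_i^\top$. By the Cauchy--Schwarz inequality, $\nabla\Phi^\top(\nabla^2U)^{-1}\nabla\Phi\le\sum_i\sigma_i^2/J_i$. Hence
\[
\Var(\Phi)\le\lambda\,\E\Var(f\mid\theta).
\]
For a general log-concave prior, restrict it to bounded convex sets exhausting the interior of its support, mollify its potential, and add $\epsilon|\theta|^2$. The last inequality involves only bounded functions of $\theta$, so it passes to the limit.

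By the law of total variance, $\Var(\Phi)/\Var(f)\le\lambda/(1+\lambda)=K/(\nu y_{\min})$. This proves the corollary with $C_\nu=K/\nu$.\done

\end{document}
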